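# Align & Preserve: The Optimal Error of Representation Alignment for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation alignment attacks an inverse problem by steering a diffusion sampler toward the encoder features of the measurement, using a head that predicts features from noisy states. Its existing analysis controls only the mean embedding of the reconstructions and the effect of one step taken near the solution. We determine what alignment can achieve globally, for arbitrary priors and encoders.

We give a corrected alignment rule with two properties, once the target is calibrated to a Gaussian of covariance $\Sigma$. (a) The reconstructions have *exactly* the law of the pretrained model, for any head and any number of steps. (b) Up to the error of the head, the squared feature error is at most $\mathbb E\|Q-\Sigma\|_*$. Here $Q$ is the Gram matrix of the head's Jacobians, accumulated along an unconditional trajectory, and $\|\cdot\|_*$ is the nuclear norm.

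We then prove that this bound is optimal in the worst case, including its constant. With $k$ features, improving on it while even roughly preserving the prior requires $e^{\Omega(k)}$ encoder queries. The lower bound comes from an exact algorithmic threshold, expressed through the Gini coefficient of the spectrum of $Q$.

## 1 Introduction

Pretrained diffusion models are standard priors for inverse problems [1, 2]. Their hidden states can be aligned with a self-supervised encoder $f$, a technique known as REPA [3]. Sfountouris, Daras and Giampouras [4] brought this idea to inference time. They observed that robust encoders give $f(y)\approx f(x)$ even when the measurement $y$ is a badly degraded version of the image $x$. Steering the alignment head toward $f(y)$ then improved perceptual quality and reduced the number of sampling steps.

Their theory has two parts. One bounds the difference between the mean embeddings of real and reconstructed images. The other shows that a single update is contractive near the clean latent, provided the Jacobians are bounded above and below. Equal means do not imply equal distributions, and a local contraction does not show that a sampler started from noise approaches the solution.

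Moreover, $f(y)$ is a function of $y$, so an exact posterior sampler would learn nothing from it. Given the prior and the measurement model, any benefit of alignment must be computational. This suggests the following question.

> *Given a diffusion model and an aligned head, how closely can an efficient algorithm match the features of an unknown image without changing the distribution of the generated images?*

**Contributions.**

- We introduce an alignment rule that preserves the law of the pretrained sampler exactly. Its feature error is controlled by one quantity, the *alignment defect* $\mathbb E\|Q-\Sigma\|_*$ (Theorem 4.3). No log-concavity, smoothness, injectivity or warm start is assumed.
- We prove a matching exponential query lower bound (Theorem 4.5). At every value of the defect, our bound equals the optimal worst-case error. For every prescribed spectrum of $Q$, it is within a factor of two.
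- We bound the number of steps needed, give a total variation guarantee for posterior sampling, and extend the rule to features that are far from Gaussian.
- We evaluate the guarantees for Lipschitz pipelines and for pooled patch embeddings.

## 2 Related Work

### 2.1 Diffusion & Flow-based Samplers

We number the steps in the order in which they are executed. A stochastic sampler has the form

$$
z_t=b_t(z_{t-1})+S_t\xi_t\quad(t=1,\dots,T),\qquad x=\mathcal D(z_T). \tag{1}
$$

Here $z_0$ is fixed, the $\xi_t\sim\mathcal N(0,I_d)$ are independent, the matrices $S_t$ are invertible, and the maps $b_t$ and $\mathcal D$ are measurable. This covers DDPM [1], latent diffusion with decoder $\mathcal D$, and flow models run through their associated SDE. We take the prior $p$ to be the law of $x$, so the learned score and the discretization are part of the prior.

### 2.2 Guidance through Learned Representations

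Heads attached to diffusion features are used for guidance in [4, 5, 6]. An ideal head gives the gradient of a conditional expected reward. Takakura et al. [7] show that this gradient improves the reward at a controlled KL cost. They also prove convergence of a regularized variant under a uniform log-Sobolev inequality. Other methods carry the guidance signal in the injected noise [8, 9]. We also act on the noise, but we preserve the joint law of the entire noise sequence and bound the final error.

### 2.3 Inverse Problems with Diffusion Priors

A reconstruction has *perfect perception* if its law, averaged over measurements, is the prior [10]. Posterior samples have this property, but they are hard to compute in general [11, 12]. Positive results include those for favorable signal-to-noise regimes [13], locally log-concave priors [14], and linear or low-rank convex quadratic rewards [12]. Kalman-type solvers approximate each denoising posterior by a Gaussian [15]. To our knowledge, no earlier work identifies the best error that is efficiently attainable at perfect perception from an aligned head.

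Several of our tools have classical sources.

- Informed controls that leave the law of a process unchanged appear in insider trading [16], posterior matching [17] and perceptual Kalman filtering [18].
- Completing a quadratic variation with an independent Gaussian is standard in martingale limit theorems. For general increments, the recent bounds of [19] involve a cube root of the fluctuation of the quadratic variation and a dimension factor. For conditionally Gaussian increments we obtain a square root with constant one.
- We stop a matrix process one direction at a time, in the manner of Cuculescu's projections [20].
- The random tree in our lower bound is in the spirit of [21].

## 3 Proposed Approach

Let $f$ be an encoder with values in $\mathbb R^k$ and $\mathbb E_p|f|^2<\infty$. After subtracting a constant, we assume $\mathbb E_pf=0$. We measure the error by $|f(\hat x)-f(x)|^2$. For unit-norm patch features this is an affine function of the average cosine similarity.

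An alignment head is a map $g_t$ that approximates $u_t(z)=\mathbb E[f(x)\mid z_t=z]$. It defines the $k\times d$ *gain*

$$
J_t=\mathbb E_\xi\big[g_t(b_t(z_{t-1})+S_t\xi)\,\xi^\top\big]. \tag{2}
$$

For a smooth head, this is $\nabla g_t\,S_t$ averaged over one noise draw. Our main theorem allows any square-integrable $J_t$ determined by $\xi_1,\dots,\xi_{t-1}$, including the plain Jacobian. The *exact gains* are $J_t^*=\mathbb E[f(x)\xi_t^\top\mid \xi_1,\dots,\xi_{t-1}]$, which are given by (2) with $g_t=u_t$.

Plain gradient guidance toward a target $c$ adds a multiple of $J_t^\top c$ to the noise, and this changes the output law. We make three corrections. We align with the part $r$ of the target that has not yet been produced. We precondition by the covariance $R$ of that part. Finally, we remove from the fresh noise exactly the variance that the guidance adds.

**Algorithm 1: Prior-preserving alignment**

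*Input:* a target $c\in\mathbb R^k$ and a covariance $\Sigma\succeq0$. We write $R^+$ for the pseudoinverse and set $1/0=\infty$.

1. Set $r\gets c$ and $R\gets\Sigma$.
2. For $t=1,\dots,T$:
   1. Compute $J_t$. Set $\xi_t\gets0$ and $\tau\gets1$.
   2. While $\tau>0$, perform the following *pass*:
      - Let $\Pi$ be the orthogonal projection onto the range of $R$, and let $K=\Pi J_t$.
      - Let $\theta=\min\{\tau,\ 1/\|K^\top R^+K\|_{\rm op}\}$.
      - Draw $\zeta\sim\mathcal N\big(\theta K^\top R^+r,\ \theta I_d-\theta^2K^\top R^+K\big)$.
      - Update $\xi_t\gets\xi_t+\zeta$, $\ r\gets r-K\zeta$, $\ R\gets R-\theta KK^\top$, $\ \tau\gets\tau-\theta$.
   3. Set $z_t\gets b_t(z_{t-1})+S_t\xi_t$.
3. Return $\hat x=\mathcal D(z_T)$.

A step needs a further pass only when a direction of $R$ is exhausted. That direction is then frozen, and guidance continues in the others. The algorithm follows a single trajectory, computes $T$ gains, and makes at most $T+k$ passes of standard linear algebra.

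**On the calibration of the proxy.** In an inverse problem we have a proxy $c_{\rm proxy}$, such as $f(y)$. *Calibration* transports its law to $\mathcal N(0,\Sigma)$, and the result is the target $c$. This step depends only on the law of the proxies. It needs no paired data, forward operator or call to the image model.

Calibration is unnecessary when the proxy is already Gaussian, which is the training target of some encoders [22]. Appendix A.2 constructs a calibration from a denoiser for the proxies. If calibration is imperfect, data processing gives $\mathrm{KL}(\mathrm{law}(\hat x)\|p)\le\mathrm{KL}(\mathrm{law}(c)\|\mathcal N(0,\Sigma))$.

**On the training of the head.** As in [4], the head can be fitted after pretraining, with the diffusion model frozen. We use the square loss, since a cosine loss determines only the directions of the predicted features.

## 4 Theoretical Results

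We first give the guarantee for Algorithm 1, and then show that it cannot be improved. We write $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. Scalar functions are applied to symmetric matrices through their eigenvalues.

**Definition 4.1 (Head and proxy errors).** With the first expectation taken under the unconditional sampler (1), let

$$
\mathrm{Mis}=\mathbb E\Big|f(x)-\sum_tJ_t\xi_t\Big|^2,\qquad \mathrm{ApproxErr}=\mathbb E|c_{\rm proxy}-f(x)|^2 .
$$

**Definition 4.2 (Alignment energy and defect).** Under the unconditional sampler, let

$$
Q=\sum_{t=1}^TJ_tJ_t^\top,\qquad \mathrm{Defect}(\Sigma)=\mathbb E\|Q-\Sigma\|_* .
$$

The first two quantities are analogues of the error terms in [4]. The matrix $Q$ records how far the noise can move each feature direction along one trajectory. When $\mathrm{Mis}=0$, its mean is the covariance of $f(x)$. The defect then measures how much a typical trajectory departs from this average. Both $\mathrm{Mis}$ and the defect can be estimated from unconditional samples, before any inverse problem is posed.

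**Global alignment at perfect perception.**

**Theorem 4.3.** *Run Algorithm 1 on $(c,\Sigma)$ with $c\sim\mathcal N(0,\Sigma)$. For every sampler, encoder and choice of gains, the following hold.*

*(i) The vectors $\xi_1,\dots,\xi_T$ are independent standard Gaussians. In particular, $\hat x\sim p$.*

*(ii) The feature error satisfies*
$$
\|f(\hat x)-c\|_{L^2}\le\sqrt{\mathrm{Defect}(\Sigma)}+\sqrt{\mathrm{Mis}} .
$$

*(iii) If $c\sim\mathcal N(0,I_k)$ and the algorithm is instead run on $(\sqrt b\,c,\,bI_k)$ with $b>0$, then $\hat x\sim p$ and*
$$
\mathbb E\langle f(\hat x),c\rangle\ge b^{-1/2}\,\mathbb E\operatorname{tr}\min(Q,b)-\sqrt{k\,\mathrm{Mis}} .
$$

All proofs are in Appendix A.1. By part (i), guided trajectories are distributed like unconditional ones. The head is therefore only evaluated on the distribution under which its error is measured, and no assumption is needed about its behavior elsewhere.

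**Corollary 4.4 (Arbitrary inverse problems).** *Let $x\sim p$, let $y$ be any random measurement of $x$, and let $c_{\rm proxy}$ be any function of $y$. Calibrate it by a $W_2$-optimal coupling with $\mathcal N(0,\Sigma)$. Then $\hat x\sim p$ and*

$$
\|f(\hat x)-f(x)\|_{L^2}\le2\Big(\sqrt{\mathrm{Defect}(\Sigma)}+\sqrt{\mathrm{Mis}}+\sqrt{\mathrm{ApproxErr}}\Big).
$$

*If $c_{\rm proxy}\sim\mathcal N(0,\Sigma)$ already, the factor $2$ can be dropped.*

**The computational limit of alignment.** Particles, restarts or search might be expected to remove the defect term. We show that in general they cannot.

An *$n$-query solver* knows $p$, receives $y$, and evaluates $f$ at $n$ adaptively chosen points. It may be randomized, and its other computation is unlimited. For a probability law $\mu$ on $[0,\infty)$ with mean one, and independent $\lambda,\lambda'\sim\mu$, put

$$
\rho(\mu)=\sqrt{\mathbb E\min(\lambda,\lambda')}=\sqrt{1-\mathrm{Gini}(\mu)},\qquad \mathrm{Gini}(\mu)=\tfrac12\mathbb E|\lambda-\lambda'| .
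$$

**Theorem 4.5 (Exact algorithmic threshold).** *Let $\mu$ have mean one, finite support and rational weights, and let $\varepsilon>0$. There is $\gamma>0$ such that, for all large $k$, there exist a Gaussian prior $p$, an exact diffusion sampler for $p$, and a family $\mathfrak F$ of encoders into $\mathbb R^k$ with the following properties. The measurement is $y=f(x)$, without noise.*

*(a) The law of $y$ is the same for all $f\in\mathfrak F$, and $\mathbb E|y|^2=k$. A fixed randomized calibration gives $c\sim\mathcal N(0,I_k)$ with $\mathbb E|c-y|^2\le\varepsilon k$.*

*(b) For each $f\in\mathfrak F$, the exact gains have $\mathrm{Mis}\le\varepsilon k$. The law of a uniformly chosen eigenvalue of $Q$ is within $\varepsilon$ of $\mu$ in $W_1$.*

*(c) Suppose that an $e^{\gamma k}$-query solver satisfies $\mathrm{KL}(\mathrm{law}(\hat x)\|p)\le\gamma k$ for all $f\in\mathfrak F$. Then, for some $f\in\mathfrak F$,*
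$$
\mathbb E|f(\hat x)-f(x)|^2\ge\big(2-2\rho(\mu)-\varepsilon\big)k .
$$

*(d) Algorithm 1, with the exact gains multiplied by a deterministic scalar schedule, has $\hat x\sim p$ and squared error at most $(2-2\rho(\mu)+\varepsilon)k$ for every $f\in\mathfrak F$.*

A posterior sample would have zero error and perfect perception on these instances, so the obstruction is purely computational. The score is known in closed form, and the proof allows each query to reveal the Jacobian of $f$ as well. The head and its gains can be estimated at any state by averaging $e^{\gamma k/2}$ rollouts. The bound therefore also covers solvers that make $e^{\gamma k/2}$ calls to such a head.

**Corollary 4.6 (Optimality of Theorem 4.3).** *Consider the least worst-case squared error of the solvers in Theorem 4.5(c). The following hold up to an arbitrarily small multiple of $k$.*

*(i) For every $\delta\in(0,2)$ there is a family on which this error and $\mathrm{Defect}(I_k)$ both equal $\delta k$.*

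*(ii) For every $\mu$, this error lies between $\frac12\mathrm{Defect}(I_k)$ and $\mathrm{Defect}(I_k)$.*

*(iii) If $\mu$ is supported on $\{0,\Lambda\}$, this error is $(2-2\Lambda^{-1/2})k$, and Theorem 4.3(iii) attains it with $b=\Lambda$.*

A sample that ignores the measurement has error $2k$, so part (i) covers the whole nontrivial range.

**Effect of the number of steps.** Perception is exact for every $T$. The next result shows how many steps make $\mathrm{Mis}$ small.

**Proposition 4.7.** *Suppose that $v\mapsto S_{t+1}^{-1}b_{t+1}(S_tv)$ is $\sqrt{1+\beta}$-Lipschitz for $1\le t<T$. Then the gains (2) satisfy*

$$
\mathrm{Mis}\le\beta\,\mathbb E|f(x)|^2+\mathbb E|f(x)-u_{T-1}(z_{T-1})|^2+\sum_t\mathbb E|g_t(z_t)-u_t(z_t)|^2 .
$$

The second term is the sensitivity of the encoder to the last noise injection. The third is the *excess* risk of the head, so the unavoidable prediction error at high noise does not enter.

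For example, consider the Euler sampler $z\mapsto z+h\sigma^2s(z,\sigma)+\sqrt h\,\sigma\xi$ with score $s$, where each step multiplies $\sigma^2$ by $1-h$. Generate the initial noise as a sum of $1/h$ equal increments. If $\sigma^2s(\cdot,\sigma)$ is $\ell$-Lipschitz, we may take $1+\beta=(1+h\ell)^2/(1-h)$. For $\beta\le1$, it follows that $O\big((1+\ell)\beta^{-1}(1+\log(\sigma_{\max}/\sigma_{\min}))\big)$ steps suffice. This count does not involve the dimensions or the measurement.

**Alignment as posterior sampling.** When $Q$ concentrates in Frobenius norm, the algorithm samples the posterior, and no calibration is needed. Here $f$ may also be a nonlinear forward operator.

**Proposition 4.8.** *Let $y=f(x)+\sigma G$, where $x\sim p$ and $G\sim\mathcal N(0,I_k)$ are independent. Let $q_y$ be the output law of Algorithm 1 on $(y,\Sigma+\sigma^2I_k)$. Then*

$$
\mathbb E_y\,\mathrm{TV}\big(q_y,\,p(\cdot\mid y)\big)\le\frac{\sqrt{\mathrm{Mis}}}{\sigma}+\frac{4\,\mathbb E\|Q-\Sigma\|_F}{\sigma^2}.
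$$

**Features that are far from Gaussian.** By Theorem 4.3(ii), a small defect and an accurate head force $f(x)$ to be nearly Gaussian in $W_2$. For other features, the Gaussian target can be replaced by a generative model in feature space. Only the part of the energy that cannot be predicted from the current features then contributes to the error.

Split the steps into consecutive windows $w=1,\dots,W$. Let $Q_w$ be the part of $Q$ from window $w$, and let $m_w$ be the sum of $J_t\xi_t$ over the first $w$ windows. Consider the feature model

$$
n_0=0,\qquad n_w=n_{w-1}+A_w(n_{w-1})G_w ,
$$

where the $G_w$ are independent standard Gaussians and $A_w$ is $\ell_w$-Lipschitz in Frobenius norm.

**Proposition 4.9.** *At the start of window $w$, reset $r\gets A_w(m_{w-1})G_w$ and $R\gets\Sigma_w:=A_w(m_{w-1})A_w(m_{w-1})^\top$ in Algorithm 1. Then $\hat x\sim p$ and*

$$
\|f(\hat x)-n_W\|_{L^2}\le e^{\sum_w\ell_w^2}\Big(2\sum_w\mathbb E\|Q_w-\Sigma_w\|_*\Big)^{1/2}+\sqrt{\mathrm{Mis}},
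$$

*where the expectations on the right are under the unconditional sampler.*

Calibration now means coupling the proxy with $n_W$ and drawing $G_1,\dots,G_W$ given $n_W$. This again takes place entirely in feature space.

## 5 Examples

### 5.1 Lipschitz Pipelines

The local result of [4] needs upper and lower Jacobian bounds. An upper bound and a variance normalization already give a global, dimension-free correlation.

**Proposition 5.1.** *Suppose that $\mathbb E|f(x)|^2=k$ and $\operatorname{Cov}(f(x)\mid z_t)\preceq\Lambda I_k$ for $0\le t<T$. The latter holds if $(\xi_1,\dots,\xi_T)\mapsto f(x)$ is $\sqrt\Lambda$-Lipschitz. Use the exact gains and $b=\Lambda$ in Theorem 4.3(iii), and put $m=\mathrm{Mis}/k$. Then*

$$
\frac1k\,\mathbb E\langle f(\hat x),c\rangle\ge\frac{1-m}{2\sqrt\Lambda}-\sqrt m .
$$

For comparison, choosing the best of $n$ unconditional samples gives correlation $O(\sqrt{\log n/k})$ when $|f|=O(\sqrt k)$. Thus one guided trajectory does the work of exponentially many independent ones.

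### 5.2 Pooled Patch Embeddings

Let $f=N^{-1/2}\sum_{a=1}^N(\phi_a-\mathbb E\phi_a)$ with $|\phi_a|\le1$. This is the mean embedding of [4], scaled to the size of its fluctuations. Suppose that, over all steps, $\phi_a(x)$ depends only on the noise coordinates in a set $B_a\subseteq\{1,\dots,d\}$. Suppose also that each $B_a$ meets at most $D$ of these sets, including itself. Independently generated patches with arbitrary laws give $D=1$.

**Proposition 5.2.** *With the exact gains and $\Sigma=\mathbb EQ$,*

$$
\mathbb E\|Q-\Sigma\|_F^2\le 8D^3/N,\qquad \mathrm{Defect}(\Sigma)\le\sqrt{8D^3k/N}.
$$

For fixed $D$, the defect vanishes when $N\gg k$. The second term in Proposition 4.8 vanishes at noise level $\sigma^2\asymp1/k$ when $N\gg k^2$.

The patch features may even be piecewise constant. In that case the gradient of $f$ is zero almost everywhere, so guidance through the features of the denoised image provides no signal. This is an extreme form of the advantage of head-based guidance observed in [4].

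## 6 Conclusions

Alignment can steer a diffusion model without changing its output distribution. The worst-case feature error of doing so efficiently is the nuclear-norm fluctuation of the alignment energy, and a single guided trajectory attains it.

The guarantees concern a corrected rule, not the exact update of [4], and we have not tested the rule on images. They are averaged over measurements. Except for Proposition 4.8, they concern features and require a calibrated target. The lower bound is for black-box solvers and uses discontinuous encoders with a badly conditioned prior. Closing the factor of two for a general prescribed spectrum remains open.

## A Appendix

### A.1 Proofs

#### Proof of Theorem 4.3

*One pass.* The range of $K$ lies in that of $R$, so

$$
R-\theta KK^\top=R^{1/2}\big(\Pi-\theta (R^+)^{1/2}KK^\top (R^+)^{1/2}\big)R^{1/2}.
$$

Since $\theta\|K^\top R^+K\|_{\rm op}\le1$, this matrix and the covariance used to draw $\zeta$ are positive semidefinite. If $\theta<\tau$, then $\theta\|K^\top R^+K\|_{\rm op}=1$ and the rank of $R$ drops. Hence there are at most $T+k$ passes. As $R$ decreases, its ranges are nested.

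Suppose that, given all earlier draws $\zeta$, we have $r\sim\mathcal N(0,R)$. This is true initially. The quantities $R,K,\theta$ are functions of the earlier draws. Conditionally on those draws, $(r,\zeta)$ is a centered Gaussian vector with

$$
\operatorname{Cov}(\zeta)=\theta^2K^\top R^+K+\theta I_d-\theta^2K^\top R^+K=\theta I_d,\qquad \operatorname{Cov}(r,\zeta)=\theta K .
$$

Thus $r-K\zeta$ is conditionally independent of $\zeta$ and has covariance $R-\theta KK^\top$. The supposition therefore holds at the next pass.

*Part (i).* Condition on the draws made before step $t$. The list of matrices $K$ and lengths $\theta$ used in step $t$ is then deterministic, and the lengths sum to one. By the preceding paragraph, the draws of this step are independent with laws $\mathcal N(0,\theta I_d)$. Their sum $\xi_t$ is standard Gaussian and independent of all earlier draws.

*Part (ii).* From now on, $r$ and $R$ denote the final values. In sums over passes, $J$ is the gain of the current step. Put

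$$
M=\sum_tJ_t\xi_t=\sum_{\rm passes}J\zeta,\qquad M^\perp=\sum_{\rm passes}(I-\Pi)J\zeta .
$$

The updates give

$$
c=M-M^\perp+r,\qquad R=\Sigma-\sum_{\rm passes}\theta\,\Pi JJ^\top\Pi. \tag{3}
$$

Given all the draws, $r\sim\mathcal N(0,R)$.

Let $\Pi_*$ be the projection onto the range of the final $R$. Since the ranges are nested, $\Pi_*\Pi=\Pi_*$ in every pass. Multiplying the second identity in (3) by $\Pi_*$ on both sides yields

$$
R=\Pi_*(\Sigma-Q)\Pi_*,\qquad\text{hence}\qquad \operatorname{tr}R\le\operatorname{tr}(\Sigma-Q)_+ .
$$

The summands of $M^\perp$ are martingale differences. By (3),

$$
\mathbb E|M^\perp|^2=\mathbb E\sum_{\rm passes}\theta\operatorname{tr}\big((I-\Pi)JJ^\top\big)=\mathbb E[\operatorname{tr}Q-\operatorname{tr}\Sigma+\operatorname{tr}R].
$$

We conclude that

$$
\mathbb E|r|^2\le\mathbb E\operatorname{tr}(\Sigma-Q)_+,\qquad \mathbb E|M^\perp|^2\le\mathbb E\operatorname{tr}(Q-\Sigma)_+ . \tag{4}
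$$

The vector $r$ is orthogonal in $L^2$ to every function of the draws. Therefore $\mathbb E|M-c|^2=\mathbb E|M^\perp|^2+\mathbb E|r|^2\le\mathbb E\|Q-\Sigma\|_*$. By part (i), the last expectation is $\mathrm{Defect}(\Sigma)$, and $\mathbb E|f(\hat x)-M|^2=\mathrm{Mis}$. The triangle inequality finishes this part.

*Part (iii).* Apply (3) and (4) to the target $\sqrt b\,c$. This gives

$$
\sqrt b\,\mathbb E\langle M,c\rangle=\mathbb E\sum_{\rm passes}\theta\operatorname{tr}(\Pi JJ^\top)=bk-\mathbb E\operatorname{tr}R\ge\mathbb E\operatorname{tr}\min(Q,b).
$$

By Cauchy–Schwarz, replacing $M$ by $f(\hat x)$ changes $\mathbb E\langle M,c\rangle$ by at most $\sqrt{k\,\mathrm{Mis}}$. ∎

#### Proof of Corollary 4.4

Put $a=\sqrt{\mathrm{Defect}(\Sigma)}+\sqrt{\mathrm{Mis}}$. Theorem 4.3 exhibits a coupling that shows $W_2(\mathrm{law}(f(x)),\mathcal N(0,\Sigma))\le a$. The optimal calibration therefore satisfies $\|c-c_{\rm proxy}\|_{L^2}\le a+\sqrt{\mathrm{ApproxErr}}$, and this distance is zero for a Gaussian proxy. Now apply the triangle inequality along $f(\hat x),\,c,\,c_{\rm proxy},\,f(x)$. ∎

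#### Proof of Theorem 4.5

Let $q_1<\dots<q_L$ be the positive atoms of $\mu$. Put $q_0=0$, $d_i=q_i-q_{i-1}$, $s_0=1$ and $s_i=\mu([q_i,\infty))$. With $\rho=\rho(\mu)$, we have

$$
\sum_{i=1}^Ld_is_i=1,\qquad\sum_{i=1}^Ld_is_i^2=\rho^2 .
$$

The letter $C$ denotes constants that depend only on $\mu$.

**Construction.** Choose an integer $H\ge4(L+1)e^k$ and matrix-valued maps $E_1,\dots,E_L,U$ on $[H]=\{1,\dots,H\}$. For uniform $j\in[H]$, we require the following.

- $E_i(j)$ is a diagonal $k\times k$ matrix with independent Bernoulli$(s_i/s_{i-1})$ entries.
- $U(j)$ is orthogonal. It can be coupled with a Haar matrix $U_*$ so that $\|U(j)-U_*\|_{\rm op}\le1/k$ with probability at least $1-e^{-k}$.

The first requirement can be met whenever $H$ is a multiple of a suitable integer, because the $s_i$ are rational. For the second, partition $O(k)$ into finitely many sets of diameter at most $1/k$. Pick a point in each, and approximate their Haar masses by multiples of $1/H$ with $H$ large.

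An image consists of $2L+1$ independent centered isotropic Gaussian blocks, whose variances are chosen in part (b). After standardization, the blocks are, in order,

$$
a_0,\ a_1,\ v_1,\ a_2,\ v_2,\ \dots,\ a_L,\ v_L,\qquad a_i\in\mathbb R,\quad v_i\in\mathbb R^k .
$$

Let $\omega_i=\lceil H\Phi(a_i)\rceil$, where $\Phi$ is the normal distribution function. Let $[v]$ be the rounding of $v$ to $k^{-1}\mathbb Z^k$, so that $|v-[v]|\le1$. Define the *contexts*

$$
h_0=\emptyset,\qquad h_i=(\omega_0,\omega_1,[v_1],\dots,\omega_{i-1},[v_{i-1}])\quad(1\le i\le L).
$$

An encoder in $\mathfrak F$ is specified by one permutation $\pi_h$ of $[H]$ for each of the countably many contexts. Set $j_i=\pi_{h_i}(\omega_i)$ and

$$
P_0=I,\qquad P_i=P_{i-1}E_i(j_i),\qquad V=\sum_{i=1}^L\sqrt{d_i}\,P_iv_i,\qquad f(x)=U(j_0)V .
$$

Informally, a solver must commit to $v_i$ before it can learn which coordinates will still be adjustable at level $i+1$.

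**Part (a).** Fix the permutations and let $x\sim p$. Each $j_i$ is uniform given the earlier blocks. Hence $j_0,j_1,v_1,\dots,j_L,v_L$ are independent, and their joint law does not depend on the permutations.

The diagonal entries of $\sum_id_iP_i$ are independent with law $\mu$. The coordinates of $V$ are therefore i.i.d. and centered, with variance one and fourth moment at most $C$. It follows that $\mathbb E|y|^2=k$ and $\mathbb E(|V|-\sqrt k)^2\le\operatorname{Var}(|V|^2)/k\le C$.

Couple $U(j_0)$ with $U_*$, independently of $V$. Let $\chi$ be the norm of an independent standard Gaussian in $\mathbb R^k$. Then $c=\chi U_*V/|V|$ is standard Gaussian, where $V/|V|$ is a fixed unit vector if $V=0$. Moreover,

$$
\|c-y\|_{L^2}\le\big\|\chi-|V|\big\|_{L^2}+\|(U(j_0)-U_*)V\|_{L^2}\le C. \tag{5}
$$

The conditional law of $c$ given $y$ is the required calibration.

**Part (c).** Draw the permutations independently and uniformly. By part (a), they are independent of $(y,c)$. Add a final query at $\hat x$.

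Answer each query by looking up $j_0,\dots,j_L$ in this order, and reveal these values to the solver. For $\gamma\le1$, there are at most $2(L+1)e^{\gamma k}\le H/2$ lookups. Call a lookup *new* if its pair $(h_i,\omega_i)$ has not occurred before. Given $(y,c)$ and the history, a new value is uniform on at least $H/2$ possibilities. Its conditional law is thus at most twice the uniform law on $[H]$.

*Step 1: all lookups are typical.* Fix $\eta\in(0,1)$. Choose $\kappa\ge1$ with $\mathbb E(|G|-\kappa)_+^2\le\eta^2/4$ for a scalar standard Gaussian $G$. For a queried point, let $u=U(j_0)^\top c$, and let $\bar u$ be its projection onto the cube $[-\kappa,\kappa]^k$. Put

$$
\Gamma_i=P_i/s_i,\qquad\Delta_i=\Gamma_i-\Gamma_{i-1},\qquad w_i=\sum_{l=1}^i\sqrt{d_l}\,s_l[v_l].
$$

Call a new lookup at level $0$ *bad* if $|u-\bar u|>\eta\sqrt k$. Call a new lookup at level $i\ge1$ *bad* if

$$
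\langle\bar u,\Delta_i\bar u\rangle>\eta k\qquad\text{or}\qquad\langle\bar u,\Delta_iw_{i-1}\rangle<-\eta\sqrt k\,|w_{i-1}| .
$$

Consider first level $0$, with a uniform value independent of $c$. The vector $U_*^\top c$ is standard Gaussian. It lies within $2/\sqrt k$ of $u$, except with exponentially small probability. Its distance to the cube is a $1$-Lipschitz function with mean at most $\eta\sqrt k/2$. By Gaussian concentration, the probability of a bad value is exponentially small in $k$.

At a new lookup of level $i\ge1$, the quantities $\bar u$, $P_{i-1}$ and $w_{i-1}$ are already determined by $c$, the context $h_i$ and earlier answers. Under a uniform value, $\Delta_i$ is diagonal with independent centered entries, each in an interval of length at most $1/s_L$. By Hoeffding's inequality, the two bad events have probabilities at most $\exp(-2\eta^2s_L^2k/\kappa^4)$ and $\exp(-2\eta^2s_L^2k/\kappa^2)$.

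Doubling these bounds accounts for the actual law of a new value. Hence there is $\gamma_0=\gamma_0(\mu,\eta)\in(0,1)$ such that, for large $k$, each lookup is new and bad with probability at most $e^{-\gamma_0k}$. Take $\gamma\le\gamma_0/2$. Let $\mathcal A$ be the event that no lookup is bad and $|c|^2\le(1+\eta)k$. A union bound gives $\mathbb P(\mathcal A^c)\to0$, uniformly over solvers.

*Step 2: a deterministic bound on $\mathcal A$.* Evaluate all quantities at $\hat x$. The badness conditions depend only on the pair $(h_i,\omega_i)$, so they fail at every level of $\hat x$, whether or not its lookups were new. Put

$$
w=\sum_i\sqrt{d_i}\,s_iv_i,\qquad Z^2=\sum_i|v_i|^2 .
$$

Summation by parts gives

$$
\sum_i\sqrt{d_i}\,P_i[v_i]=\sum_i\Gamma_i(w_i-w_{i-1})=\Gamma_Lw_L-\sum_i\Delta_iw_{i-1}.
$$

On $\mathcal A$, we also have $\langle\bar u,\Gamma_L\bar u\rangle\le|\bar u|^2+L\eta k\le(1+(L+1)\eta)k$. Cauchy–Schwarz for the form $\Gamma_L$ yields

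$$
\Big\langle\bar u,\sum_i\sqrt{d_i}\,P_i[v_i]\Big\rangle\le\sqrt{(1+(L+1)\eta)k}\;|\Gamma_L^{1/2}w_L|+\eta\sqrt k\sum_i|w_{i-1}| .
$$

Undoing the rounding costs at most $C\sqrt k$. Replacing $\bar u$ by $u$ then costs at most $\eta\sqrt k\,|V|\le C\eta\sqrt kZ$. Therefore, on $\mathcal A$,

$$
\langle c,f(\hat x)\rangle=\langle u,V\rangle\le\sqrt k\,|\Gamma_L^{1/2}w|+C\eta\sqrt k\,Z+C\sqrt k. \tag{6}
$$

*Step 3: the perception constraint.* Fix the permutations, and let $F$ be one of the functions $|\Gamma_L^{1/2}w|^2$, $|V|^2$ and $Z^2$ of the image. Under $p$, each is a sum of $k$ i.i.d. subexponential variables whose law depends only on $\mu$. Their means are $\rho^2k$, $k$ and $Lk$, respectively.

For small $|t|$, the variational formula for relative entropy gives

$$
t\,\big(\mathbb EF(\hat x)-\mathbb E_pF\big)\le\gamma k+\log\mathbb E_pe^{t(F-\mathbb E_pF)}\le\gamma k+Ct^2k .
$$

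For small $\gamma$, we may take $t=\pm\sqrt\gamma$ and obtain $|\mathbb EF(\hat x)-\mathbb E_pF|\le C\sqrt\gamma\,k$. This remains true after averaging over the permutations.

By Hölder's inequality, the contribution of $\mathcal A^c$ to $\mathbb E\langle c,f(\hat x)\rangle$ is at most $Ck\,\mathbb P(\mathcal A^c)^{1/4}=o(k)$. Taking expectations in (6) gives

$$
\mathbb E\langle c,f(\hat x)\rangle\le\big(\rho+C\eta+C\sqrt\gamma+o(1)\big)k .
$$

We also have $\mathbb E|f(\hat x)|^2\ge(1-C\sqrt\gamma)k$ and $\mathbb E|y|^2=k$. Using (5),

$$
\mathbb E|f(\hat x)-y|^2\ge\big(2-2\rho-C\eta-C\sqrt\gamma-o(1)\big)k .
$$

Choose $\eta$ small, then $\gamma$ small, and then $k$ large. The bound in (c) holds on average over $\mathfrak F$, and hence for some $f\in\mathfrak F$.

**Part (b).** Number the blocks $m=0,\dots,2L$, and give block $m$ the variance $\vartheta^{2m}$, where $\vartheta\in(0,1)$. Use the exact time reversal of the process that adds isotropic Gaussian noise of variance $\sigma^2$. Run it on any grid $\infty=\sigma_0>\dots>\sigma_T=0$ that contains the levels $\sigma^2=\vartheta^{2m+1}$ for $-1\le m\le2L$. Its transitions are Gaussian with diagonal coefficients, so it has the form (1).

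The standardized block $m$ equals $\sum_t\alpha_{mt}\xi_t^{(m)}$, where $\xi_t^{(m)}$ is block $m$ of the noise. The scalars $\alpha_{mt}$ satisfy

$$
\sum_{t'\le t}\alpha_{mt'}^2=\frac{\vartheta^{2m}}{\vartheta^{2m}+\sigma_t^2}.
$$

The windows $I_m=\{t:\vartheta^{2m+1}\le\sigma_t^2<\vartheta^{2m-1}\}$ are consecutive, and $\sum_{t\in I_m}\alpha_{mt}^2=(1-\vartheta)/(1+\vartheta)$.

Define $\tilde x$ by keeping only the terms $t\in I_m$ in block $m$ and rescaling to the original variance. Then $\tilde x\sim p$. Fix $k$ and $H$, and let $\vartheta\to0$. The standardized blocks of $x$ and $\tilde x$ become close in $L^2$, and with probability tending to one they have the same $\omega_i$ and $[v_i]$. Since $|f|\le CZ$, it follows that $\|f(x)-f(\tilde x)\|_{L^2}\to0$ uniformly over $\mathfrak F$. Fix $\vartheta$ so that this distance is at most $1$.

Use tildes for quantities evaluated at $\tilde x$. The matrices $\tilde U$ and $\tilde P_i$ are determined before the window $I_{2i}$ of $v_i$. Therefore $f(\tilde x)=\sum_t\tilde J_t\xi_t$ exactly, for gains $\tilde J_t$ that vanish outside these windows and satisfy

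$$
\sum_{t\in I_{2i}}\tilde J_t\tilde J_t^\top=d_i\,\tilde U\tilde P_i\tilde U^\top. \tag{7}
$$

A uniformly chosen eigenvalue of their energy $\tilde Q$ has law $\mu$.

The sum $\sum_tJ_t^*\xi_t$ is the orthogonal projection of $f(x)$ in $L^2$ onto the space of all sums $\sum_tJ_t\xi_t$ with admissible gains. Hence

$$
\mathrm{Mis}\le1,\qquad\sum_t\mathbb E\|J_t^*-\tilde J_t\|_F^2\le1. \tag{8}
$$

The inequality $\|AB^\top\|_*\le\|A\|_F\|B\|_F$ now gives $\mathbb E\|Q-\tilde Q\|_*\le2\sqrt k$. By Lidskii's inequality, the $\ell_1$ distance between the ordered spectra is at most $\|Q-\tilde Q\|_*$. The $W_1$ distance in (b) is thus at most $2/\sqrt k$.

**Part (d).** Let $J'_t=(s_i/\rho)J_t^*$ for $t\in I_{2i}$ with $1\le i\le L$, and let $J_t'=0$ otherwise. Run Algorithm 1 with these gains on $(c,I_k)$. Theorem 4.3(i) gives $\hat x\sim p$.

By (7), applying the same schedule to $\tilde J_t$ gives the energy $\rho^{-2}\tilde U(\sum_id_is_i^2\tilde P_i)\tilde U^\top\preceq I_k$. By (8), the energy $Q'$ of the gains $J'_t$ therefore satisfies $\mathbb E\operatorname{tr}(Q'-I_k)_+\le C\sqrt k$. Then (4) gives $\mathbb E|M^\perp|^2\le C\sqrt k$. Using (3), (7) and (8),

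$$
\mathbb E\langle f(\hat x),c\rangle\ge\sum_i\frac{s_i}{\rho}\sum_{t\in I_{2i}}\mathbb E\|J_t^*\|_F^2-Ck^{3/4}\ge\frac k\rho\sum_id_is_i^2-Ck^{3/4}=\rho k-Ck^{3/4}.
$$

Since $\mathbb E|f(\hat x)|^2=\mathbb E|y|^2=k$, the claim follows from (5). ∎

#### Proof of Corollary 4.6

By Theorem 4.5, up to arbitrarily small multiples of $k$, the least error is $(2-2\rho)k$ and the defect is $k\,\mathbb E|\lambda-1|$.

For (i), take a rational $\alpha\in(0,1)$ close to $\delta/2$ and a large integer $n$. Give $\mu$ mass $1-\alpha$ at $1$, mass $\alpha/n$ at $n$, and the remaining mass at $0$. Its mean is one. As $n\to\infty$,

$$
\mathbb E|\lambda-1|=2\alpha(1-1/n)\to2\alpha,\qquad\rho^2=(1-\alpha+\alpha/n)^2+(n-1)\alpha^2/n^2\to(1-\alpha)^2 .
$$

Thus $2-2\rho\to2\alpha$ as well.

For (ii), the upper bound follows from Theorem 4.3(ii) and Theorem 4.5(a, b). For the lower bound, Jensen's inequality gives

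$$
2-2\rho\ge1-\rho^2=\tfrac12\mathbb E|\lambda-\lambda'|\ge\tfrac12\mathbb E|\lambda-1| .
$$

For (iii), the atom at $\Lambda$ has mass $1/\Lambda$. Hence $\rho=\Lambda^{-1/2}$ and $\mathbb E\min(\lambda,\Lambda)=1$. ∎

#### Proof of Proposition 4.7

Put $e_t=\mathbb E\|J_t^*\|_F^2$. Since $\sum_tJ_t^*\xi_t$ is an orthogonal projection of $f(x)$,

$$
\mathrm{Mis}=\Big(\mathbb E|f(x)|^2-\sum_te_t\Big)+\sum_t\mathbb E\|J_t-J_t^*\|_F^2 .
$$

Bessel's inequality for the coordinates of $\xi_t$ gives $\mathbb E\|J_t-J_t^*\|_F^2\le\mathbb E|g_t(z_t)-u_t(z_t)|^2$.

For $t<T$, define $\psi(v)=\mathbb E\,u_{t+1}(S_{t+1}(v+\xi))$. The integrand is square-integrable for some $v$. By Cauchy–Schwarz, $\psi$ is therefore finite and smooth everywhere. We have

$$
u_t(z)=\psi\big(S_{t+1}^{-1}b_{t+1}(z)\big),\qquad J_{t+1}^*=\nabla\psi\big(S_{t+1}^{-1}b_{t+1}(z_t)\big).
$$

Given $z_{t-1}$, the map $\xi_t\mapsto u_t(z_t)$ is thus locally Lipschitz. Its Jacobian has squared Frobenius norm at most $(1+\beta)\|J_{t+1}^*\|_F^2$. The Gaussian Poincaré inequality yields

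$$
\mathbb E|u_t(z_t)-u_{t-1}(z_{t-1})|^2\le(1+\beta)e_{t+1}.
$$

Summing these martingale increments gives

$$
\mathbb E|f(x)|^2\le(1+\beta)\sum_te_t+\mathbb E|f(x)-u_{T-1}(z_{T-1})|^2.
$$

Since $\sum_te_t\le\mathbb E|f(x)|^2$, the claim follows. ∎

#### Proof of Proposition 4.8

Let $P$ be the joint law of the noise in (1) and $y$. Let $P'$ be the joint law of the algorithm's noise and its target, when the target is drawn from $\mathcal N(0,\Sigma+\sigma^2I_k)$. By Theorem 4.3(i), the two noise marginals agree.

Put $B=(\Sigma-Q)/\sigma^2$, which is a function of the noise. If $\|B\|_F\le1/2$, then $Q\prec\Sigma+\sigma^2I_k$, so every step is a single pass with $\Pi=I$. Given such a noise sequence, (3) shows that the target has law $\mathcal N(M,\sigma^2(I+B))$ under $P'$. Under $P$, it has law $\mathcal N(f(x),\sigma^2I)$.

We have $s-\log(1+s)\le s^2$ for $s\ge-1/2$. By Pinsker's inequality and the triangle inequality, the total variation distance between these two Gaussians is at most $|f(x)-M|/(2\sigma)+\|B\|_F/2$. If $\|B\|_F>1/2$, the conditional distance is at most $1\le2\|B\|_F$. Therefore

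$$
\mathrm{TV}(P,P')\le\sqrt{\mathrm{Mis}}/(2\sigma)+2\,\mathbb E\|B\|_F .
$$

Let $P''$ be the joint law obtained by running the algorithm on the true $y$. The laws $P'$ and $P''$ have the same conditional kernel given the target. Their distance is thus that of their target marginals, which is at most $\mathrm{TV}(P,P')$. Hence $\mathrm{TV}(P,P'')\le2\,\mathrm{TV}(P,P')$.

Finally, $P$ and $P''$ have the same law of $y$, so their distance is the expected distance between the conditional laws of the noise. Mapping the noise to the image can only decrease it. ∎

#### Proof of Proposition 4.9

The vector $G_w$ is independent of everything used in earlier windows. The proof of Theorem 4.3 therefore applies to window $w$, conditionally on that history. It shows that the noise in the window is standard Gaussian and independent of the history, so $\hat x\sim p$.

It also shows that $\epsilon_w=m_w-m_{w-1}-A_w(m_{w-1})G_w$ is conditionally centered and satisfies $\mathbb E|\epsilon_w|^2\le\mathbb E\|Q_w-\Sigma_w\|_*$. Now

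$$
m_w-n_w=(m_{w-1}-n_{w-1})+\big(A_w(m_{w-1})-A_w(n_{w-1})\big)G_w+\epsilon_w ,
$$

and the last two terms are conditionally centered. Hence

$$
\mathbb E|m_w-n_w|^2\le(1+2\ell_w^2)\,\mathbb E|m_{w-1}-n_{w-1}|^2+2\,\mathbb E\|Q_w-\Sigma_w\|_* .
$$

Iterate this inequality and use $\mathbb E|f(\hat x)-m_W|^2=\mathrm{Mis}$. ∎

#### Proof of Proposition 5.1

In the Lipschitz case, the covariance bound follows from the Gaussian Poincaré inequality, applied to the remaining noise.

Put $D_t=J_t^*J_t^{*\top}$. Conditional Bessel gives $\mathbb E[\sum_{s\ge t}D_s\mid\xi_{<t}]\preceq\operatorname{Cov}(f(x)\mid z_{t-1})\preceq\Lambda I_k$. Since $D_t$ is determined by $\xi_{<t}$,

$$
\mathbb E\operatorname{tr}Q^2\le2\sum_t\mathbb E\operatorname{tr}\Big(D_t\sum_{s\ge t}D_s\Big)\le2\Lambda\,\mathbb E\operatorname{tr}Q. \tag{9}
$$

This is the classical energy inequality for increasing processes. As $\min(\lambda,\Lambda)\ge\lambda-\lambda^2/(4\Lambda)$, we obtain

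$$
\mathbb E\operatorname{tr}\min(Q,\Lambda)\ge\tfrac12\mathbb E\operatorname{tr}Q=\tfrac12(k-\mathrm{Mis}).
$$

Now apply Theorem 4.3(iii). ∎

#### Proof of Proposition 5.2

Let $J_{t,a}=\mathbb E[\phi_a(x)\xi_t^\top\mid\xi_{<t}]$. This matrix depends only on the noise coordinates in $B_a$, and its columns outside $B_a$ vanish. Thus

$$
Q=\frac1N\sum_{a,b}Q_{ab},\qquad Q_{ab}=\sum_tJ_{t,a}J_{t,b}^\top ,
$$

and at most $ND$ of the terms are nonzero. Each nonzero term shares noise coordinates with at most $4D^2$ nonzero terms, and is independent of every other one.

Since $|\phi_a|\le1$, the argument for (9), applied to the scalars $\|J_{t,a}\|_F^2$, gives $\mathbb E(\operatorname{tr}Q_{aa})^2\le2$. Hence $\mathbb E\|Q_{ab}\|_F^2\le\mathbb E[\operatorname{tr}Q_{aa}\operatorname{tr}Q_{bb}]\le2$. Expanding the variance yields

$$
\mathbb E\|Q-\mathbb EQ\|_F^2\le N^{-2}\cdot ND\cdot4D^2\cdot2=8D^3/N .
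$$

The bound on the defect follows from $\|\cdot\|_*\le\sqrt k\,\|\cdot\|_F$. ∎

### A.2 Calibration with a Denoiser for the Proxies

An optimal coupling may be hard to compute. The following continuous-time construction, a variant of the Föllmer coupling [23], uses only an unconditional denoiser for the proxies.

**Lemma A.1.** *Let $u$ be a proxy with $\mathbb E|u|^2\le k$, and put $\delta=W_2(\mathrm{law}(u),\mathcal N(0,I_k))$. Let $Y_s=su+W_s$ for an independent Brownian motion $W$, and let $\hat u_s=\mathbb E[u\mid Y_s]$. Then*

$$
c=\int_0^\infty\frac{dY_s-\hat u_s\,ds}{1+s}
$$

*has law $\mathcal N(0,I_k)$ and satisfies $\mathbb E|c-u|^2\le8\delta\sqrt k$.*

*Proof.* The variable $Y_s$ is sufficient for $u$ given the path up to time $s$. By the innovation theorem, $Y_s-\int_0^s\hat u_{s'}\,ds'$ is a Brownian motion. Since $\int_0^\infty(1+s)^{-2}ds=1$, the vector $c$ is standard Gaussian. Also,

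$$
\mathbb E\langle u,c\rangle=\int_0^\infty\frac{\mathbb E|u-\hat u_s|^2}{1+s}\,ds .
$$

Couple a standard Gaussian $G$ optimally with $u$, independently of $W$. Data processing and the capacity of the Gaussian channel give $I(G;\hat u_s)\le I(u;Y_s)\le\frac k2\log(1+s)$. The Gaussian rate-distortion bound then gives $\mathbb E|G-\hat u_s|^2\ge k/(1+s)$. By the triangle inequality,

$$
\mathbb E|u-\hat u_s|^2\ge\frac k{1+s}-2\delta\sqrt{\frac k{1+s}} .
$$

Integrating yields $\mathbb E\langle u,c\rangle\ge k-4\delta\sqrt k$. Expanding $\mathbb E|c-u|^2$ proves the claim. ∎
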